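# Multivariable Adaptive Harmonic Steady-State Control with a Small Step Rejects Sinusoids from Almost Every Initial Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamaldar and Hoagg proved that their adaptive harmonic steady-state (AHSS) controller rejects a sinusoid of known frequency on an unknown stable single-input single-output system, unless the initial estimate is exactly $180^\circ$ out of phase. This paper analyzes the same controller, unmodified, on every stable multi-input multi-output system whose frequency response has full row rank at the disturbance frequency. In the harmonic steady-state model, we show that AHSS rejects the disturbance exponentially from almost every initial control and initial estimate, provided that the control step is below a threshold that depends on the system and the initial condition. No probing signal is used, and nothing is assumed about the rank of the later estimates. Exponential rejection also holds for the actual sampled-data system if the update period is a sufficiently large multiple of the disturbance period.

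## I. Introduction

Harmonic steady-state (HSS) control is a standard way to cancel tonal noise and vibration. It applies a sinusoid, waits for the response to settle, and then corrects the amplitude and phase. The correction requires an estimate $M_{\rm e}$ of the frequency response $M_*$. If $M_*$ has full row rank and the eigenvalues of $M_*M_{\rm e}^*$ have positive real parts, then every sufficiently small step yields rejection. If one eigenvalue has negative real part, then no step stabilizes the loop [1, Sec. IV].

Several methods address the case where no such estimate is available. The identifiers in [2]–[4] rely on added excitation. The algorithm in [5] is analyzed by averaging. The design in [6] removes phase information for single-input single-output (SISO) systems.

The AHSS controller of Kamaldar and Hoagg [1] learns $M_*$ from its own control increments. It is defined for multi-input multi-output (MIMO) systems, but the convergence theorem [1, Thm. 3] is for SISO systems. In that case the estimate moves along a line segment, which keeps it away from zero. The closest later work is [7], which analyzes a related controller for systems with at least as many controls as measurements. As we recall it (we could not consult the full text), its MIMO convergence result assumes that the estimate remains uniformly of full rank. That property belongs to the closed-loop trajectory, and establishing it is the main difficulty. Indeed, Theorem 2 below shows that it is equivalent to boundedness of the performance whenever rank is not lost in finite time.

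In this paper, we prove the rank property for AHSS. For every $M_*$ of full row rank and almost every initial condition, Theorem 1 shows that a sufficiently small control step yields exponential rejection, with overshoot at most proportional to the step. The adaptation gains are arbitrary. Thus, for almost every initial condition, adaptation removes the eigenvalue condition of HSS control and leaves only a small-step condition. For square systems, the guaranteed decay exponent is arbitrarily close to that of HSS control with an exact model. Theorem 3 removes the steady-state idealization for long update periods.

The estimator is a relaxed form of Broyden's update [8]. Our proof identifies a small-step limit of the closed loop, which couples the estimator to a continuous power method of the kind that arises in the Toda flow [9]. We also use the classical Lyapunov argument for slowly varying systems [10] and the invariance of controllability under state feedback.

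## II. Notation

We write $\|\cdot\|$ for the 2-norm of a vector and the Frobenius norm of a matrix. The conjugate transpose, spectrum, and smallest singular value of a matrix $F$ are $F^*$, ${\rm spec}(F)$, and $\sigma_{\min}(F)$. Let $\mathbb N\triangleq\{0,1,2,\dots\}$. "Almost every" refers to Lebesgue measure.

We write $a\lesssim b$ if $a\le cb$ for a constant $c$, and $a\asymp b$ if also $b\lesssim a$. The symbol $O(b)$ denotes a quantity whose norm is $\lesssim b$.

## III. Problem Formulation

Consider
$$\dot x=Ax+Bu+D_1d,\qquad y=Cx+Du+D_2d,\tag{1}$$
where $A$ is asymptotically stable, $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^\ell$, and $d(t)={\rm Re}(d_0e^{\jmath\omega t})$. The controller knows only $\omega>0$. Let $G_{yu}$ and $G_{yd}$ be the transfer functions from $u$ and $d$ to $y$, and define $M_*\triangleq G_{yu}(\jmath\omega)$ and $\hat d\triangleq G_{yd}(\jmath\omega)d_0$. Throughout, we assume
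$${\rm rank}\,M_*=\ell\le m,$$
which is necessary for cancelling every $\hat d\in\mathbb C^\ell$.

Let $T_{\rm s}>0$ be the update period. On $[kT_{\rm s},(k+1)T_{\rm s})$ the control is $u(t)={\rm Re}(u_ke^{\jmath\omega t})$, and $y_{k+1}\in\mathbb C^\ell$ is the Fourier coefficient of the samples of $y$ at $\omega$. Except in Theorem 3, we follow [1] and use the HSS model
$$y_{k+1}=M_*u_k+\hat d.\tag{2}$$
In this model distinct tones do not interact, so it suffices to treat one tone.

## IV. Adaptive Harmonic Steady-State Control

In this section, we review the controller of [1] and reduce the closed loop to a square system. Let $\mu,\gamma\in(0,1]$ and $\nu_1,\nu_2>0$, and define $\Delta u_k\triangleq u_{k+1}-u_k$. For $k\in\mathbb N$, AHSS is
$$\Delta u_k=-\rho_kM_k^*y_{k+1},\qquad \rho_k\triangleq\frac{\mu}{\nu_1+\|M_k\|^2},\tag{3}$$
$$M_{k+1}=M_k-\frac{\gamma\,[M_k\Delta u_k-(y_{k+2}-y_{k+1})]\,\Delta u_k^*}{\nu_2\rho_k^2+\|\Delta u_k\|^2}.\tag{4}$$

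Assume that $M_*M_0^*$ is nonsingular, and let the columns of $Q\in\mathbb C^{m\times\ell}$ be an orthonormal basis for the range of $M_0^*$. By induction, $\Delta u_k$ and the columns of $M_k^*$ lie in the range of $Q$. The matrix $G\triangleq M_*Q$ is nonsingular. Define
$$H\triangleq G^*G,\qquad L_k\triangleq M_kQ,\qquad K_k\triangleq L_k^*G,$$
$$e_k\triangleq G^{-1}y_{k+1},\qquad v_k\triangleq K_ke_k,\qquad \gamma_k\triangleq\frac{\gamma}{\nu_2+\|v_k\|^2},\qquad s_k\triangleq\gamma_k\|v_k\|^2.$$
Note that $s_k\in[0,1)$, that $K_k$ is similar to $M_*M_k^*$, and that $L_k$ has the same singular values as $M_k$. Equations (2)–(4) become
$$e_{k+1}=e_k-\rho_kv_k,\qquad K_{k+1}=K_k-\gamma_kv_kv_k^*(K_k-H).\tag{5}$$

Define $\delta_k\triangleq1-\gamma_kv_k^*(K_k-H)e_k$. Since $K_{k+1}=K_k[I-\gamma_ke_kv_k^*(K_k-H)]$, it follows that
$$\det K_{k+1}=\delta_k\det K_k,\qquad v_{k+1}=(\delta_kI-\rho_kK_{k+1})v_k.\tag{6}$$
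Finally, with $w_k\triangleq(L_k-G)v_k$,
$$y_{k+2}=(I-\rho_kL_kL_k^*)y_{k+1}+\rho_kw_k,\qquad 0\preceq\rho_kL_kL_k^*\preceq I.\tag{7}$$

## V. Stability Analysis

If $\rho_k$ is small, then the estimator learns the system along the direction $z$ of $v_k$ before that direction changes. This motivates the manifold
$$\mathcal S\triangleq\{\psi=(z,N)\in\mathbb C^\ell\times\mathbb C^{\ell\times\ell}:\|z\|=1,\ z^*N=0\}.$$
On $\mathcal S$, define $K\triangleq H+N$, $h\triangleq z^*Hz$, and $p\triangleq Kz-hz$, and note that $z^*p=0$. The *limit system* is
$$\frac{{\rm d}z}{{\rm d}\tau}=-p,\qquad\frac{{\rm d}N}{{\rm d}\tau}=zp^*N,\tag{8}$$
with initial condition $z_0\triangleq v_0/\|v_0\|$ and $N_0\triangleq(I-z_0z_0^*)(K_0-H)$. This system preserves $\mathcal S$ and $N^*N$, so its solutions are bounded and exist for all $\tau$. It contains none of the controller gains.

**Definition 1.** The pair $(u_0,M_0)$ is *admissible* if the following conditions hold, where $y_1=M_*u_0+\hat d$:

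- (A1) $M_*M_0^*$ is nonsingular, and $(M_*M_0^*,y_1)$ is controllable.
- (A2) $y_1^*M_*M_0^*y_1\notin(-\infty,0]$.
- (A3) The solution of (8) satisfies $\det K(\tau)\neq0$ for all $\tau\ge0$.

These conditions do not depend on the choice of $Q$. If $\ell=1$ and $y_1\ne0$, then they reduce to $M_*M_0^*\notin(-\infty,0]$, which is the $180^\circ$ condition of [1]. The next result is proved in Appendix A.

**Proposition 1.** For every $M_*$ of full row rank and every $\hat d$, almost every $(u_0,M_0)\in\mathbb C^m\times\mathbb C^{\ell\times m}$ is admissible.

Define $\tau_k\triangleq\sum_{j<k}\rho_j$. We now state the main result, which is proved in Appendices B and C.

**Theorem 1.** Consider (2)–(4), where $(u_0,M_0)$ is admissible, $\gamma\in(0,1]$, and $\nu_2>0$. Let $0<\alpha<\sigma_{\min}(G)^2$. Then there exist $\bar\rho,\kappa>0$, depending on these data and on $(M_*,\hat d)$, such that the following statements hold for all $\mu\in(0,1]$ and $\nu_1>0$ with $\rho_0\le\bar\rho$:

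*i)* For all $k\in\mathbb N$, $\rho_0/\kappa\le\rho_k\le\kappa\rho_0$ and $\|y_{k+1}\|\le\kappa e^{-\alpha\tau_k}$.

*ii)* For all $k\in\mathbb N$, $\|y_{k+1}\|\le\|y_1\|+\kappa\rho_0$.

*iii)* For all $k\in\mathbb N$, $\sigma_{\min}(M_k)\ge1/\kappa$.

*iv)* The sequences $u_k$, $M_k$, and $\rho_k$ have limits $u_\infty$, $M_\infty$, and $\rho_\infty$, and the spectral radius of $I-\rho_\infty M_*M_\infty^*$ is less than one.

Theorem 1 allows every eigenvalue of $M_*M_0^*$ to have negative real part. If $(u_0,M_0)$ is drawn from any probability density and the other gains are fixed, then the probability of exponential rejection tends to one as $\mu\to0$.

If $\ell=m$, then $\sigma_{\min}(G)=\sigma_{\min}(M_*)$. With an exact model and the same steps, the slowest mode of HSS control is $\prod_{j<k}[1-\rho_j\sigma_{\min}(M_*)^2]$. Statement *i)* gives AHSS nearly the same exponent.

The next result places no restriction on the gains. Its last assertion contains the convergence statement of [1, Thm. 3]. The proof is in Appendix D.

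**Theorem 2.** Consider (2)–(4), where $\mu,\gamma\in(0,1]$, $\nu_1,\nu_2>0$, and $M_*M_0^*$ is nonsingular. For almost every $u_0$, ${\rm rank}\,M_k=\ell$ for all $k\in\mathbb N$. For every $u_0$ with this property, the following statements are equivalent:

*i)* $y_k$ is bounded.

*ii)* $\inf_k\sigma_{\min}(M_k)>0$.

*iii)* $\sum_k\|y_k\|^2<\infty$, and $M_k$ converges to a matrix of rank $\ell$.

If $\ell=1$ and $M_*M_0^*\notin(-\infty,0]$, then these statements hold for every $u_0$.

We now drop the model (2). Fix a sampling period $T_0\triangleq2\pi/(n_0\omega)$, where $n_0\ge3$ is an integer. Let $T_{\rm s}=n_{\rm s}T_0$, where $n_{\rm s}$ is a multiple of $n_0$, and let
$$y_{k+1}\triangleq\frac2{n_{\rm s}}\sum_{i=0}^{n_{\rm s}-1}e^{-\jmath\omega iT_0}\,y(kT_{\rm s}+iT_0).\tag{9}$$
The following result is proved in Appendix E.

**Theorem 3.** Consider the sampled-data system (1), (3), (4), and (9). Fix $x(0)$, an admissible $(u_0,M_0)$, and gains that satisfy the hypotheses of Theorem 1. Then, for all sufficiently large $n_{\rm s}$, $u_k$ and $M_k$ converge, and $y(t)\to0$ exponentially.

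The thresholds in Theorems 1 and 3 are not explicit. For $\ell\ge2$, we do not prove that one fixed choice of gains works for almost every initial condition. By Theorem 2, that question reduces to whether $y_k$ is almost always bounded.

## VI. Examples

In both examples, $M_*=Q=I_2$. Thus, $H=I_2$ and $K_k=M_k^*$.

**Example 1.** *Explicit admissibility.* Since $N$ is singular, $\det K=1+{\rm tr}\,N$. Along (8), its derivative is $p^*Nz=\|p\|^2\ge0$. Thus, (A3) holds if $z_\perp^*M_0^*z_\perp\notin(-\infty,0]$, where $z_\perp$ is a unit vector orthogonal to $M_0^*y_1$.

For $M_0={\rm diag}(-1+\jmath,-2+\jmath)$, it follows that every $y_1$ with nonzero entries is admissible. HSS control with $M_{\rm e}=M_0$ diverges for every step, whereas AHSS converges exponentially for every sufficiently small step. △

**Example 2.** *Some initial controls must be excluded.* In the SISO case, almost every $M_0$ works for all $u_0$. We show that this is false for MIMO systems, whatever the gains.

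Let $a\triangleq2/\gamma$ and $z\triangleq[\cos\phi\ \ \sin\phi]^{\rm T}$. If $K_0^{-1}=a\,{\rm diag}(-1+\jmath,-1-\jmath)$, then $z^*K_0^{-1}z=-a+\jmath a\cos2\phi$, and $z^*K_0^{-2}z=0$ at $\phi=\pi/4$. By the intermediate value theorem, for every nearby $K_0$ there is $\phi$ near $\pi/4$ such that
$$a'\triangleq-z^*K_0^{-1}z\in(1/\gamma,\infty),\qquad{\rm Re}\,z^*(K_0^{-1}-K_0^{-2})z<0.$$
Choose $u_0$ so that $v_0$ is a multiple of $z$ and $s_0=1/(1+a')<\gamma$.

Define $g^*\triangleq v_0^*(I-K_0^{-1})$. Then $\gamma_0g^*v_0=1$, so (5) gives $g^*K_1=0$ and hence $g^*K_k=0$ for all $k\ge1$. Therefore, for all $k\ge1$, $g^*e_k=g^*e_0-\rho_0/\gamma_0$, which has negative real part. Thus, each $M_0$ in a nonempty open set has an initial control for which $y_k\not\to0$. △

## Appendix A: Proof of Proposition 1

The map $(u_0,M_0)\mapsto(y_1,M_*M_0^*)$ is onto. Hence (A1) and (A2) fail only within the zero set of a nonzero real polynomial.

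For (A3), first fix $Q$ with $G$ nonsingular, and define $\mathcal S_0\triangleq\{(z,N)\in\mathcal S:\det(H+N)=0\}$. For each $z$, $\det(H+N)$ is a complex polynomial on the vector space $\{N:z^*N=0\}$, and it is nonzero at $N=0$. Thus, the real algebraic set $\mathcal S_0$ is a finite union of submanifolds of real codimension at least two. The image of $\mathbb R\times\mathcal S_0$ under the smooth flow of (8) therefore has measure zero in $\mathcal S$. This image contains every initial condition that violates (A3).

Where $L_0$ is nonsingular and $v_0\ne0$, the maps $(u_0,L_0)\mapsto(v_0,K_0)\mapsto(z_0,N_0)$ are submersions. Hence (A3) holds for almost every $(u_0,L_0)$.

If $\ell=m$, take $Q=I$. Otherwise, almost every $M_0$ can be written as $L_0Q^*$ with $Q=[I\ \ R]^*(I+RR^*)^{-1/2}$, and $(R,L_0)$ are smooth coordinates. The matrix $G$ is nonsingular for almost every $R$. The set where (A1) holds and (A3) fails is a countable union of compact sets, so Fubini's theorem completes the proof. ∎

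## Appendix B: The Limit System

In this appendix, a dot denotes ${\rm d}/{\rm d}\tau$. We use the following form of the argument in [10].

**Lemma 1.** Let $F(\tau)$ be bounded and continuously differentiable, with $\dot F\to0$, and assume that every limit point of $F(\tau)$ as $\tau\to\infty$ is Hurwitz. Then $\dot\xi=F\xi$ is uniformly exponentially stable. Moreover, every nowhere-zero function that satisfies $\dot\xi=-F\xi+o(\|\xi\|)$ as $\tau\to\infty$ is unbounded.

*Proof.* For large $\tau$, the solution $X(\tau)$ of $F^*X+XF=-I$ is bounded and uniformly positive definite, and $\dot X\to0$. The derivative of $\xi^*X\xi$ is $-(1+o(1))\|\xi\|^2$ in the first case and $(1+o(1))\|\xi\|^2$ in the second. ∎

Write (8) as $\dot\psi=f(\psi)$. Extend $f$ to a neighborhood of $\mathcal S$ by composing it with a smooth retraction onto $\mathcal S$. Let $J(\tau)$ be the real Jacobian of $f$ at $\psi(\tau)$, and let $\Phi$ be the transition matrix of $J$.

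**Lemma 2.** Assume (A1). Then the following statements hold:

*i)* $p(\tau)\to0$.

*ii)* $h(\tau)$ converges to some $\bar h\ge\sigma_{\min}(G)^2$, and the eigenvalues of $K(\tau)$ converge to limits with real parts at least $\bar h$.

*iii)* For each $\alpha>0$, $\|\Phi(\tau,\tau')\|\lesssim e^{\alpha(\tau-\tau')/2}$ for all $\tau\ge\tau'\ge0$.

*Proof.* We have ${\rm tr}\,\dot K=p^*Nz=\|p\|^2-p^*Hz$ and $\dot h=-2\,{\rm Re}\,p^*Hz$. Thus,
$$V\triangleq2\,{\rm Re}\,{\rm tr}\,K-h\quad\text{satisfies}\quad\dot V=2\|p\|^2.\tag{10}$$
Since $V$ is bounded, it converges, and $p$ is square integrable. Since $\dot p$ is bounded, *i)* follows. In particular, $\dot\psi\to0$.

*Convergence of the spectrum.* Let $\chi(\tau)$ consist of $h(\tau)$ and the multiset of eigenvalues of $K(\tau)$. We measure distance by the largest difference of entries under an optimal matching of eigenvalues. By *i)*, $h$ is one of the eigenvalues at every limit point of $\chi$. Choose a limit point $\bar\chi$ at which the multiplicity $n$ of this eigenvalue $\bar h$ is least.

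Suppose that $\chi(\tau)\not\to\bar\chi$. Then, for every small $\epsilon>0$, there are intervals $[t_i,t_i']$ with $t_i\to\infty$ on which $\chi$ stays within $\epsilon$ of $\bar\chi$, such that $\chi(t_i)\to\bar\chi$ and $\chi(t_i')$ tends to a point $\chi'$ at distance $\epsilon$. Take $\epsilon$ so small that distinct eigenvalues in $\bar\chi$ are more than $4\epsilon$ apart.

Call the $n$ eigenvalues near $\bar h$ *inner* and the others *outer*. Let $P$ be the spectral projector of $K$ for the outer eigenvalues, and let $R(\lambda)\triangleq(\lambda I-K)^{-1}$. Integrating over the circles of radius $2\epsilon$ about the distinct outer eigenvalues of $\bar\chi$ gives
$$Pz=\frac1{2\pi\jmath}\oint\frac{R(\lambda)p}{\lambda-h}\,{\rm d}\lambda=O(\|p\|),$$
uniformly on the intervals. Hence, for $j=1,\dots,\ell$,
$$\frac{\rm d}{{\rm d}\tau}{\rm tr}(K^jP)=j\,{\rm tr}(K^{j-1}P\dot K)=j\,p^*NK^{j-1}Pz=O(\|p\|^2).$$
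Since $p$ is square integrable, the outer eigenvalues of $\chi'$ and $\bar\chi$ have the same power sums, so they coincide.

The value $h'$ of $h$ in $\chi'$ is an inner eigenvalue, and its multiplicity is at least $n$. Thus, all inner eigenvalues of $\chi'$ equal $h'$. Convergence of $V$ now gives $(2n-1)h'=(2n-1)\bar h$. Therefore $\chi'=\bar\chi$, which is a contradiction. Hence $\chi(\tau)\to\bar\chi$, and $\bar h\ge\sigma_{\min}(G)^2$ because $h=\|Gz\|^2$.

*Location of the spectrum.* The determinant $\Omega\triangleq\det[z\ \ Kz\ \cdots\ K^{\ell-1}z]$ is unchanged if a matrix $zg^*$ is added to $K$. Since $\dot K$ has this form and $\dot z=-(K-hI)z$, it follows that $\dot\Omega=(\ell h-{\rm tr}\,K)\Omega$. Moreover, $K(0)-K_0$ has the same form, so (A1) implies $\Omega(0)\ne0$. Thus, $(K(\tau),z(\tau))$ is controllable for all $\tau$.

Suppose that some limiting eigenvalues have real part less than $\bar h$. For large $\tau$, let $P$ now be the spectral projector defined by a fixed contour around exactly those limits. Then $\xi\triangleq Pz$ is bounded, and it is nonzero by controllability. Furthermore,
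$$\dot Pz=\frac1{2\pi\jmath}\oint R(\lambda)z\,\big(p^*NR(\lambda)z\big)\,{\rm d}\lambda.$$
Substitute $z=\xi+(I-P)z$ in both places. The term without $\xi$ vanishes, because $R(\lambda)(I-P)z$ is holomorphic inside the contour. Hence $\dot Pz=O(\|p\|\|\xi\|)$, and
$$\dot\xi=-F\xi+o(\|\xi\|),\qquad F\triangleq(K-hI)P-(I-P).$$
Lemma 1 implies that $\xi$ is unbounded. This contradiction proves *ii)*.

*The linearization.* On $\mathcal S$, we have $f=Yp$, where $Y\xi\triangleq(-\xi,z\xi^*N)$ maps $z^\perp$ into the tangent space of $\mathcal S$. At a limit point of $\psi$ we have $p=0$. There, the derivative ${\rm D}p$ maps the tangent space into $z^\perp$, and the nonzero eigenvalues of the Jacobian are those of $({\rm D}p)Y$. Differentiating $p=Kz-hz$ and projecting onto $z^\perp$ gives
$$({\rm D}p)Y\xi=-(I-zz^*)(K-hI)\xi.$$
Since $Kz=hz$, the eigenvalues of this real-linear map are of the form $h-\lambda$ or $h-\bar\lambda$, where $\lambda\in{\rm spec}(K)$. By *ii)*, their real parts are nonpositive. Applying Lemma 1 to $J-\frac\alpha2I$ proves *iii)*. ∎

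## Appendix C: Proof of Theorem 1

It suffices to show that every sequence of gains $(\mu,\nu_1)$ with $\rho_0\to0$ has a subsequence along which *i)*–*iv)* hold with a common $\kappa$. Indeed, if the theorem were false, we could choose the $i$th pair of gains so that $\rho_0\le1/i$ and the conclusion fails for $\kappa=i$.

Fix such a sequence, and discard finitely many terms whenever $\rho_0$ must be small. Implied constants do not depend on $k$, $\mu$, or $\nu_1$, or on the numbers $\epsilon$, $b_*$, and $T$ chosen below.

We follow the limit system until $\|v_k\|^2$ is of order $\rho_0$, at which point adaptation is no longer fast. We then show that the estimate moves very little afterward.

**Step 1: One-step estimates.** Define $E_0\triangleq z_0z_0^*(K_0-H)$. For $\beta\in[0,1]$,
$$\frac{\det(H+N_0+\beta E_0)}{\det K_0}=\beta+(1-\beta)\frac{\overline{y_1^*M_*M_0^*y_1}}{\|v_0\|^2},$$
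which is nonzero by (A2). Let $\mathcal K$ be the union of this segment of matrices and the closure of $\{K(\tau):\tau\ge0\}$. By (A3) and Lemma 2, $\mathcal K$ is a compact set of nonsingular matrices. Fix a compact neighborhood $\mathcal U$ of $\mathcal K$ that consists of nonsingular matrices. Call step $k$ *regular* if $K_k,K_{k+1}\in\mathcal U$.

While the steps are regular, define $r_k>0$ and a unit vector $z_k$ by $r_kz_k\triangleq(\det K_0/\det K_k)v_k$. By (6),
$$r_{k+1}z_{k+1}=r_k(I-\rho_k\delta_k^{-1}K_{k+1})z_k.\tag{11}$$
Define
$$Z_k\triangleq z_kz_k^*,\qquad N_k\triangleq(I-Z_k)(K_k-H),\qquad E_k\triangleq Z_k(K_k-H).$$
Let $h_k$ and $p_k$ be the values of $h$ and $p$ at $\psi_k\triangleq(z_k,N_k)\in\mathcal S$. It follows from (5) that $K_{k+1}=H+N_k+(1-s_k)E_k$, and hence
$$\begin{aligned}N_{k+1}&=N_k-(Z_{k+1}-Z_k)(K_{k+1}-H),\\E_{k+1}&=(1-s_k)E_k+(Z_{k+1}-Z_k)(K_{k+1}-H).\end{aligned}\tag{12}$$

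At a regular step, $\|e_k\|\asymp\|v_k\|\asymp r_k$. Also $\rho_k\asymp\rho_0$, because $\rho_k/\rho_0$ lies between $1$ and $\|M_0\|^2/\|M_k\|^2$. By (6), $|\delta_k|\asymp1$, so (11) keeps $r_{k+1}$ positive. Since $\delta_k=1-s_kz_k^*E_kK_k^{-1}z_k$, we obtain
$$\delta_k^{-1}K_{k+1}z_k=h_kz_k+p_k+O(\|E_k\|).$$
Substituting into (11) and (12) yields
$$\psi_{k+1}=\psi_k+\rho_kf(\psi_k)+O\big(\rho_k(\rho_0+\|E_k\|)\big),\tag{13}$$
$$\|\psi_{k+1}-\psi_k\|+\|E_{k+1}-(1-s_k)E_k\|\lesssim\rho_k(\|p_k\|+\|E_k\|),\tag{14}$$
$$\ln(r_{k+1}/r_k)=-\rho_k\big[h_k+O(\rho_0+\|E_k\|)\big].\tag{15}$$

**Step 2: Following the limit system.** Define
$$\beta_k\triangleq\prod_{j<k}(1-s_j),\quad a_k\triangleq\|\psi_k-\psi(\tau_k)\|,\quad\theta_k\triangleq\|E_k-\beta_kE_0\|,\quad b_k\triangleq\frac{\rho_0}{r_k^2},$$
and note that $a_0=\theta_0=0$. Let $\epsilon>0$ be small. Suppose that, for all $j<k$, step $j$ is regular and $a_j+\theta_j\le\epsilon$.

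By (15), $|\ln(r_j/r_0)|\lesssim\tau_j$. Thus, there is a constant $q\in(0,1)$ such that $1-s_j\le q$ while $\tau_j\le1$. Since $\tau_j\asymp j\rho_0$, it follows that, for $j\le k$,
$$\beta_j\le q^j+\rho_0,\qquad\|E_j\|\lesssim\theta_j+q^j+\rho_0.\tag{16}$$
Since $h_j\ge\sigma_{\min}(G)^2>\alpha$, (15) and (16) imply that, for small $\epsilon$ and $i\le j\le k$,
$$r_j\lesssim r_ie^{-\alpha(\tau_j-\tau_i)},\qquad b_i\lesssim b_je^{-2\alpha(\tau_j-\tau_i)}.\tag{17}$$
In particular, $r_j\lesssim1$, so $s_j\asymp r_j^2$ and $\rho_j\lesssim s_jb_j$. Now (14) gives
$$\theta_{j+1}\le(1-s_j)\theta_j+s_j\,O\big(b_j(\|p_j\|+\|E_j\|)\big).$$
The right side is a convex combination, so $\theta_k\lesssim\max_{j<k}b_j(\|p_j\|+\|E_j\|)$. Using (17),
$$\frac{\theta_k}{b_k}\lesssim\max_{j<k}e^{-2\alpha(\tau_k-\tau_j)}\big(\|p(\tau_j)\|+a_j+\theta_j+\beta_j\big).\tag{18}$$

Next, let $\zeta_j\triangleq\psi_j-\psi(\tau_j)$. Taylor expansion, (13), and (16) give
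$$\zeta_{j+1}=\Phi(\tau_{j+1},\tau_j)\zeta_j+O\big(\rho_j(a_j^2+\rho_0+q^j+\theta_j)\big).$$
Apply variation of constants with Lemma 2 *iii)*, and use $a_j^2\le\epsilon a_j$. The discrete Gronwall inequality increases the exponent $\alpha/2$ by $O(\epsilon)$. Thus, for small $\epsilon$,
$$a_k\lesssim\sum_{j<k}\rho_je^{\alpha(\tau_k-\tau_j)}(\rho_0+q^j+\theta_j).$$
The terms $\rho_0+q^j$ contribute $O(\rho_0e^{\alpha\tau_k})$. Dividing by $b_k$ and using (17) yields
$$\frac{a_k}{b_k}\lesssim e^{-\alpha\tau_k}+\sum_{j<k}\rho_je^{-\alpha(\tau_k-\tau_j)}\frac{\theta_j}{b_j}.\tag{19}$$
Estimate (18) also holds at every earlier index. Hence (18) and (19) give a constant $c_1$ such that
$$a_k+\theta_k\le c_1b_k.\tag{20}$$

Choose $b_*\in(0,\epsilon/(2c_1)]$, and suppose that $b_j<b_*$ for all $j<k$. Then $b_k\le2b_*$ by (15), so $a_k+\theta_k\le\epsilon$. Hence $K_k$ and $K_{k+1}$ are each within $\epsilon$ of a matrix $H+N(\tau_k)+\beta E_0$ with $0\le\beta\le\beta_k$. Either $\tau_k\le\sqrt{\rho_0}$ or, by (16), $\beta_k\le2\rho_0$. In both cases that matrix is within $O(\sqrt{\rho_0})$ of $\mathcal K$. Thus, for small $\epsilon$, step $k$ is regular.

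By induction, (16)–(20) hold up to and including the first index $k_*$ with $b_{k_*}\ge b_*$. This index exists by (17). Since $r_{k_*}^2\le\rho_0/b_*$ and $|\ln(r_{k_*}/r_0)|\lesssim\tau_{k_*}$, we have $\tau_{k_*}\to\infty$ as $\rho_0\to0$.

**Step 3: The errors at $k_*$ tend to zero.** For a nonnegative quantity $g_k$, define
$$[g]\triangleq\lim_{T\to\infty}\ \limsup_{\rho_0\to0}\ \max\{g_k:k\le k_*,\ \tau_k\ge T\}.$$
By (20), $[a/b]$ and $[\theta/b]$ are finite. In (18) and (19), the indices with $\tau_j<T/2$ contribute $O(e^{-\alpha T/2})$. For the remaining indices, $\beta_j\le2\rho_0$, and $p(\tau_j)\to0$ uniformly as $T\to\infty$. Therefore,
$$[\theta/b]\lesssim[a+\theta]\le2b_*\big([a/b]+[\theta/b]\big),\qquad[a/b]\lesssim[\theta/b].$$
The implied constants do not depend on $b_*$. Fix $b_*$ so small that these inequalities force $[a/b]=[\theta/b]=0$. Then $a_{k_*}\to0$ and $E_{k_*}\to0$.

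Pass to a subsequence along which $\psi_{k_*}\to\bar\psi=(\bar z,\bar N)$. This is a limit point of $\psi(\tau)$ as $\tau\to\infty$. By Lemma 2, $p=0$ at $\bar\psi$, and every eigenvalue of $\bar K\triangleq H+\bar N\in\mathcal K$ has real part greater than $\alpha$.

**Step 4: The estimate stays near $\bar K$.** Define $g_k\triangleq\|\psi_k-\bar\psi\|+\|E_k\|$, so that $g_{k_*}\to0$. While $g_k$ is small, step $k$ is regular and $\|p_k\|\lesssim g_k$. Thus, (14) gives $g_{k+1}\le(1+O(\rho_k))g_k$.

Fix $T>0$, and let $k_1$ be the first index with $\tau_{k_1}\ge\tau_{k_*}+T$. Then $g_k\to0$ uniformly for $k_*\le k\le k_1$. Hence $K_{k_1}\to\bar K$, and (15) gives
$$r_k\le r_{k_*}e^{-\alpha(\tau_k-\tau_{k_*})}\quad(k_*\le k\le k_1),\qquad\|e_{k_1}\|^2\lesssim\frac{\rho_0}{b_*}e^{-2\alpha T}.\tag{21}$$

Choose $X\succ0$ such that $\bar K^*X+X\bar K\succ2\alpha X$, and define $\|e\|_X\triangleq\sqrt{e^*Xe}$. There is a closed ball $\mathcal B\subset\mathcal U$ centered at $\bar K$, independent of $T$, such that for small $\rho_0$, $K_k\in\mathcal B$ implies
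$$\|(I-\rho_kK_k)e\|_X\le e^{-\alpha\rho_k}\|e\|_X\quad\text{for all }e\in\mathbb C^\ell.\tag{22}$$
If $K_{k_1},\dots,K_k\in\mathcal B$, then (5), (21), and (22) imply
$$\sum_{j=k_1}^k\|K_{j+1}-K_j\|\lesssim\sum_{j=k_1}^k\|e_j\|^2\lesssim\frac{\|e_{k_1}\|^2}{\rho_0}\lesssim\frac{e^{-2\alpha T}}{b_*}.$$
Choose $T$ so that the resulting bound is less than half the radius of $\mathcal B$. Then, for small $\rho_0$, induction gives $K_k\in\mathcal B$ for all $k\ge k_1$, and $K_k$ converges.

Thus, $K_k\in\mathcal U$ for all $k$, which proves *iii)* and $\rho_k\asymp\rho_0$. Combining (17), (21), and (22) proves *i)*. Since $\|\Delta u_k\|=\rho_k\|v_k\|$ is summable, $u_k$ converges. Letting $k\to\infty$ in (22) completes the proof of *iv)*.

**Step 5: Overshoot.** By *i)*, there is a constant $\tau'$ such that $\|y_{k+1}\|\le\|y_1\|$ whenever $\tau_k\ge\tau'$. If $\tau_j\le\tau'$, then $j<k_*$ and $b_j\lesssim\rho_0$. Since $w_j=(G^*)^{-1}E_j^*v_j$, (16) and (20) give $\|w_j\|\lesssim q^j+\rho_0$. Hence, for $\tau_k\le\tau'$, (7) yields
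$$\|y_{k+1}\|\le\|y_1\|+\sum_{j<k}\rho_j\|w_j\|\le\|y_1\|+O(\rho_0),$$
which proves *ii)*. ∎

## Appendix D: Proof of Theorem 2

In this appendix, constants may depend on the trajectory. For each $k$, $\det K_k$ is a real-analytic function of $u_0$. It equals $\det K_0\neq0$ when $y_1=0$, so it is nonzero almost everywhere. This proves the first assertion.

Since $L_{k+1}=L_k-\gamma_kw_kv_k^*$, we have, as in [1, Prop. 1],
$$\|L_{k+1}-G\|^2=\|L_k-G\|^2-(2-s_k)\gamma_k\|w_k\|^2.$$
Thus, $L_k$ is bounded, $\inf_k\rho_k>0$, and $\epsilon_k\triangleq\sqrt{\gamma_k}\|w_k\|$ is square summable.

Assume *ii)*. Since $\|w_k\|\lesssim\epsilon_k(1+\|y_{k+1}\|)$, (7) gives $q<1$ such that
$$\|y_{k+2}\|\le(q+O(\epsilon_k))\|y_{k+1}\|+O(\epsilon_k).$$
Hence $y_k$ and $v_k$ are square summable. Since $\|L_{k+1}-L_k\|\lesssim\|v_k\|^2$, *iii)* follows. Clearly, *iii)* implies *i)*.

Now assume *i)*. Then $v_k$ is bounded, so $w_k$ is square summable. Since $\delta_k=1-\gamma_kw_k^*y_{k+1}$, (6) gives
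$$v_{k+1}=(I-\rho_kL_k^*L_k)v_k+O(\|w_k\|).$$
Moreover,
$$\|(I-\rho_kL_k^*L_k)v_k\|^2\le\|v_k\|^2-\rho_k\|L_kv_k\|^2,\qquad\|L_kv_k\|^2\ge\tfrac12\|Gv_k\|^2-\|w_k\|^2.$$
By Young's inequality, $\|v_{k+1}\|^2\le q\|v_k\|^2+O(\|w_k\|^2)$ for some $q<1$. Thus, $v_k$ is square summable, and $L_k$, $\rho_k$, and $\gamma_k$ have bounded variation.

Next, $\delta_k-1=-s_k+\gamma_k(Gv_k)^*y_{k+1}=O(\|v_k\|)$ and $y_{k+2}=y_{k+1}-\rho_kGv_k$. Hence, for large $k$,
$$\ln|\delta_k|=-\frac{\gamma_k}{2\rho_k}\big(\|y_{k+2}\|^2-\|y_{k+1}\|^2\big)+O(\|v_k\|^2).$$
No $\delta_k$ vanishes, because every $M_k$ has rank $\ell$. Summation by parts shows that the partial sums of $\ln|\delta_k|$ are bounded. By (6), $\inf_k|\det K_k|>0$, which gives *ii)*.

Finally, if $\ell=1$, then $K_{k+1}=(1-s_k)K_k+s_kH$. As in [1], $K_k$ stays on the segment from $K_0=M_*M_0^*$ to $H>0$. This segment avoids zero if $K_0\notin(-\infty,0]$, so *ii)* holds. ∎

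## Appendix E: Proof of Theorem 3

Define the transient state
$$\xi_k\triangleq x(kT_{\rm s})-{\rm Re}\big[(\jmath\omega I-A)^{-1}(Bu_k+D_1d_0)\big].$$
For $t\in[kT_{\rm s},(k+1)T_{\rm s})$,
$$y(t)={\rm Re}\big[(M_*u_k+\hat d)e^{\jmath\omega t}\big]+Ce^{A(t-kT_{\rm s})}\xi_k.\tag{23}$$
Since $n_0\ge3$, it follows from (1) and (9) that
$$y_{k+1}=M_*u_k+\hat d+\Gamma_1\xi_k,\qquad\xi_{k+1}=\Gamma_2\xi_k-{\rm Re}\big[(\jmath\omega I-A)^{-1}B\Delta u_k\big],$$
where
$$\Gamma_1\triangleq\frac2{n_{\rm s}}\sum_{i=0}^{n_{\rm s}-1}Ce^{(A-\jmath\omega I)iT_0},\qquad\Gamma_2\triangleq e^{AT_{\rm s}}.$$
Since $A$ is asymptotically stable, $\epsilon\triangleq\|\Gamma_1\|+\|\Gamma_2\|\to0$ as $n_{\rm s}\to\infty$.

The increments $\Delta u_k$ and the columns of $M_k^*$ still lie in the range of $Q$. With $e_k\triangleq G^{-1}(M_*u_k+\hat d)$, we have
$$e_{k+1}=(I-\rho_kK_k)e_k-\rho_kL_k^*\Gamma_1\xi_k.$$
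Let $M_\infty$ be the limit in Theorem 1. By statement *iv)* of that theorem, there are a norm $|\cdot|$, constants $q<1$ and $c>0$, and a closed ball $\mathcal B$ centered at $M_\infty$, such that $M_k\in\mathcal B$ implies
$$|e_{k+1}|\le q|e_k|+c\epsilon\|\xi_k\|,\qquad\|\xi_{k+1}\|\le c|e_k|+c\epsilon\|\xi_k\|.$$
Define $W_k\triangleq|e_k|+\frac{1-q}{2c}\|\xi_k\|$. For small $\epsilon$ and $M_k\in\mathcal B$, these bounds and (4) give
$$W_{k+1}\le\tfrac{1+q}2W_k,\qquad\|M_{k+1}-M_k\|\lesssim W_k^2,$$
uniformly in $\epsilon$. Thus, if at some index $M_k$ is close enough to $M_\infty$ and $W_k$ is small enough, then $M_k$ remains in $\mathcal B$ and converges, and $W_k\to0$ exponentially.

For $\Gamma_1=\Gamma_2=0$, Theorem 1 gives $M_k\to M_\infty$ and $W_k\to0$, so this condition holds strictly at some index $k_0$. The state at $k_0$ depends continuously on $(\Gamma_1,\Gamma_2)$. Hence the condition also holds for all sufficiently large $n_{\rm s}$. Since $\|\Delta u_k\|\lesssim W_k$, $u_k$ converges, and (23) shows that $y(t)\to0$ exponentially. ∎
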